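# Testing a Nearest Neighbor Index Against Itself

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nearest neighbor index for $n$ points in $\mathbb R^\delta$ answers queries anywhere in space, and its answers at the data points form a graph. Fichtenberger and Rohde showed that, for fixed $k,\epsilon,\delta$, it takes $\Theta(\sqrt n)$ queries to this graph to test whether it is a $k$-nearest neighborhood ($k$-NN) graph or $\epsilon$-far from one. We ask what happens if the tester may also query the index away from the data, without trusting the answers. For points of spread $\Delta$, we give a tester with $2^{O(\delta)}k\epsilon^{-2}\log\log\Delta$ queries. It accepts a correct graph with an exact index, and it rejects an $\epsilon$-far graph whatever the index answers. If approximate indices must be accepted too, then $O(\log\Delta)$ queries suffice. We prove that both bounds are optimal in $\Delta$, even on the line and with two-sided error. For $\Delta=n^2$, for example, the complexity falls from $\Theta(\sqrt n)$ to $\Theta(\log\log n)$, and any fixed approximation error raises it to $\Theta(\log n)$.

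## 1 Introduction

Nearest neighbor graphs are often built by heuristics, and checking the result exactly can cost more than building it. Fichtenberger and Rohde [8] proposed to check it by *property testing*. Their tester reads adjacency lists and coordinates. It accepts every $k$-NN graph, and with probability $2/3$ it rejects every graph in which an $\epsilon$-fraction of the edges must be replaced. It makes $O(\sqrt n\,k^2\psi_\delta/\epsilon^2)$ queries, where $\psi_\delta$ is the kissing number. They also prove that $\Omega(\sqrt{n/(\epsilon k)})$ queries are necessary. The obstacle is the birthday paradox: two components of the graph may occupy the same region, each may look correct on its own, and the tester notices only if it samples both.

In the experiments of [8], the graph is accessed through a nearest neighbor *index*. An index can be queried at every point of $\mathbb R^\delta$, but the model of [8] uses it only at the data points. Do the other queries help? It is not clear that they should. If the graph is wrong, then there is no reason to believe the index that produced it, and its remaining answers may be exactly those that best conceal the errors.

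**Main Results.** We show that these queries remove the birthday barrier. Suppose that the points have pairwise distances at least $1$ and lie in a known ball of diameter $\Delta$, which we call the *spread*. An $(\epsilon,\gamma)$-tester must accept a $k$-NN graph that comes with a $\gamma$-approximate index, where $\gamma=1$ means exact. It must reject an $\epsilon$-far graph that comes with any index whatsoever.

**Theorem 1.** *There is a one-sided error $(\epsilon,\gamma)$-tester with query complexity*
$$2^{O(\delta)}\,\frac{k}{\epsilon^2}\,\log\log\Delta\quad\text{for }\gamma=1,\qquad\qquad(2\gamma)^{O(\delta)}\,\frac{k}{\epsilon^2}\,\log\Delta\quad\text{for }\gamma>1.$$

Thus, for fixed $k,\epsilon,\delta$ and $w$-bit integer coordinates, the exact case takes $O(\log w)$ queries. The tester asks the index for only one neighbor per query. Whenever it rejects, it exhibits a wrong edge or a wrong answer of the index. The same method either catches the index or estimates recall and rank-sensitive measures of quality (Corollary 10). The conclusion of [8] asks about measures of the latter kind.

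The dependence on $\Delta$ is optimal in both cases, and an exponential dependence on $\delta$ is unavoidable.

**Theorem 2.** *Let $\epsilon\le1/16$ and $\Delta\ge n^2$. In every dimension, an $(\epsilon,\gamma)$-tester with one-sided or two-sided error requires*
$$\Omega\big(\min\{\log\log\Delta,\ (n/k)^{1/4}\}\big)\quad\text{queries for }\gamma=1,$$
$$\Omega\big(\min\{\log\Delta,\ (n/k)^{1/2}\}\big)\quad\text{queries for every fixed }\gamma>1.$$
*For every $\gamma\ge1$, it also requires $\Omega(\min\{2^{c\delta},n/k\})$ queries, where $c>0$ is a universal constant.*

**Related Work.** The closest work is [8], from which we take the testing problem and a bound on in-degrees. Its hard instances contain coincident points, but this is not the source of the $\sqrt n$ bound. One can shift each of its gadgets by $0$ or $1/2$ at random and give overlaid gadgets opposite shifts. The birthday argument is unchanged, and the spread is $O(n)$.

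Querying a suspect program on additional inputs is the idea of program checking, due to Blum and Kannan [3]. Our index can also be viewed as a proof of proximity [1] that has not been encoded for the purpose. Geometric oracles have been used for testing and estimation [5, 6] and for exploring or learning a point set [2, 11], but these works trust the oracle. Francis-Landau and Van Durme [9] certify answers by means of a trusted $k$-NN graph, and Qiu et al. [14] verify an index by having its builder generate proofs. We are not aware of earlier bounds for testing with an untrusted nearest neighbor oracle.

We use several known ideas. The sortedness tester of Ergün et al. [7] exploits that two binary searches share a position between their targets. Binary search over the levels of a trie or quadtree goes back to Willard [15]; see also [10]. Distant queries reveal extreme points of a set, as in [11]. Best-first search is analyzed in [12], and we charge cells to nearest neighbor balls in the manner of [4, 13]. The difficulty here is that the predicate of the binary search is supplied by an adversary and need not be monotone.

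## 2 Preliminaries

Let $V$ be a set of $n>k$ vertices with coordinates in $\mathbb R^\delta$. We identify a vertex with its point and write $|x-y|$ for the Euclidean distance. Distinct vertices have distance at least $1$, and all vertices lie in a known ball of diameter $\Delta\ge4$. Logarithms are to base $2$, and $L:=\lceil\log\Delta\rceil$. In the graph $G$, every vertex $v$ has a set $N(v)\subseteq V\setminus\{v\}$ of exactly $k$ out-neighbors.

Let $r_v$ be the $k$-th smallest distance from $v$ to another vertex, and let $B_v$ be the closed ball of radius $r_v$ around $v$. Put $\operatorname{knn}(v):=(V\cap B_v)\setminus\{v\}$.

**Definition 1 (witness).** A *witness* of $v$ is a vertex outside $N(v)\cup\{v\}$ that is strictly closer to $v$ than some member of $N(v)$. The graph $G$ is a *$k$-NN graph* if no vertex has a witness. It is *$\epsilon$-far* if at least $\epsilon kn$ edges must be replaced to obtain a $k$-NN graph.

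**Definition 2 (index).** An *index* is any function $A:\mathbb R^\delta\to V$. For $\gamma\ge1$, a *violation* is a pair $(q,x)\in\mathbb R^\delta\times V$ with $|q-A(q)|>\gamma|q-x|$. An index without violations is *$\gamma$-approximate*, or *exact* if $\gamma=1$.

The index is fixed before the test starts, but it may depend on the points, the graph and the code of the tester.

**Definition 3 ($(\epsilon,\gamma)$-tester).** A *query* returns the coordinates of a vertex, one entry of an adjacency list, or one value of $A$. A one-sided error *$(\epsilon,\gamma)$-tester* always accepts if $G$ is a $k$-NN graph and $A$ is $\gamma$-approximate. If $G$ is $\epsilon$-far, then for every $A$ it rejects with probability at least $2/3$. A two-sided error tester has to accept in the first case only with probability $2/3$.

**Lemma 4.** *If $G$ is $\epsilon$-far, then there are sets $W(v)\subseteq\operatorname{knn}(v)$ of witnesses of $v$ with $|W(v)|\le k$ and $\sum_v|W(v)|\ge\epsilon kn$.*

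*Proof.* Among the valid choices of $k$ nearest neighbors of $v$, let $N^*(v)$ have the largest intersection with $N(v)$. Put $W(v):=N^*(v)\setminus N(v)$. The bound on the sum holds because $G$ is $\epsilon$-far. If $u\in W(v)$, then there is some $x\in N(v)\setminus N^*(v)$, and $|u-v|\le|x-v|$. Equality would allow us to exchange $u$ for $x$ and enlarge the intersection. Hence $u$ is a witness. ∎

**Lemma 5** ([8, Proposition 12]; see also [13]). *Let $P\subset\mathbb R^\delta$ be finite and $p\in P$. At most $k\psi_\delta\le k3^\delta$ points $v\in P\setminus\{p\}$ have fewer than $k$ other points of $P$ strictly closer to them than $p$.*

So every vertex belongs to at most $k3^\delta$ of the sets $\operatorname{knn}(v)$. Taking $P=V\cup\{p\}$ shows that every $p\in\mathbb R^\delta$ lies in at most $k3^\delta+1$ of the balls $B_v$.

A *cell of level* $h\in\mathbb Z$ is a closed cube of the grid $(2^h/\sqrt\delta)\,\mathbb Z^\delta$. It has diameter $2^h$ and is the union of $2^\delta$ cells of level $h-1$.

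**Lemma 6.** *(a) For $\rho\ge1$, a ball of radius $\rho2^h$ meets at most $(9\rho)^\delta$ cells of level $h$. (b) A cell of level $h$ meets at most $2^{O(\delta)}k$ balls $B_v$ with $r_v\ge2^{h-13}$.*

*Proof.* The cells in (a) lie in a ball of radius $2\rho2^h$, and the unit ball has volume at most $(2\pi e/\delta)^{\delta/2}$. Comparing volumes gives (a). Each $B_v$ in (b) contains a ball of radius $2^{h-13}$ that meets the cell. These smaller balls lie within distance $2^h$ of the center of the cell, and they cover no point more than $k3^\delta+1$ times. So there are at most $2^{13\delta}(k3^\delta+1)$ of them. ∎

## 3 Upper Bound

The tester makes a vertex $v$ and its true neighbor $u$ query the index at the same places, although neither knows of the other. If the index ignores $u$ there, then $u$ detects a violation on its own. Otherwise, the answers lead $v$ to $u$. In both cases it suffices to sample one of the two vertices. The following definition states what we need.

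**Definition 7 (explorer).** For $\eta\in(0,1]$, an *$\eta$-explorer* is a deterministic procedure that, given a vertex $v$, queries coordinates and the index. It either *fails* and exhibits a violation, or returns a set $Y(v)\subseteq V$. For every point set there must be a set of at most $\eta n$ *heavy* vertices such that the following holds for every index. If $v$ is not heavy, $u\in\operatorname{knn}(v)$, and the procedure fails on neither $u$ nor $v$, then $u\in Y(v)$.

> **Algorithm 1: Tester**
>
> 1. Sample $\lceil16\cdot3^\delta/\epsilon\rceil$ vertices independently and uniformly.
> 2. For each sampled vertex $v$, run an $(\epsilon/4)$-explorer on $v$, and read $N(v)$ with its coordinates. Reject if the explorer fails or $Y(v)$ contains a witness of $v$.
> 3. Accept.

**Proof of Theorem 1.** We use two claims, which are proved below.

**Claim 8.** *For every $\gamma\ge1$, there is an $\eta$-explorer with $(2\gamma)^{O(\delta)}(k/\eta)\log\Delta$ queries.*

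**Claim 9.** *For $\gamma=1$, there is an $\eta$-explorer with $2^{O(\delta)}(k/\eta)\log\log\Delta$ queries.*

The claims give the query complexity. Algorithm 1 rejects only if it has found a violation or a witness, so its error is one-sided.

Let $G$ be $\epsilon$-far, and let $F$ be the set of vertices on which the explorer fails. If $|F|\ge\epsilon n/(8\cdot3^\delta)$, then the sample meets $F$ with probability at least $1-e^{-2}$. Otherwise, consider the at least $\epsilon kn$ pairs $(v,u)$ with $u\in W(v)$ from Lemma 4. At most $\epsilon kn/4$ of them have a heavy $v$, and at most $k|F|$ have $v\in F$. By Lemma 5, at most $k3^\delta|F|$ have $u\in F$. At least $\epsilon kn/2$ pairs remain, and each satisfies $u\in Y(v)$. Hence at least $\epsilon n/2$ vertices cause rejection, and one of them is sampled with probability at least $1-e^{-2}$. ∎

An explorer never reads $G$, so it can be used to evaluate any graph. For $k\le K<n$, a *score* of $v$ is a function, with values in $[0,1]$, of the lengths of the edges leaving $v$ and the $K$ smallest distances from $v$ to other vertices. Examples are the recall $|N(v)\cap B_v|/k$ and the fraction of edges that reach beyond the $K$-th nearest neighbor.

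**Corollary 10.** *There is an algorithm that, with probability at least $2/3$, either exhibits a violation or estimates the average score within $\pm\epsilon$. Its query complexity is that of Theorem 1 with $K^2/\epsilon^3$ in place of $k/\epsilon^2$.*

*Proof.* Run an $(\epsilon/4)$-explorer for $K$ neighbors on $O(K3^\delta/\epsilon+1/\epsilon^2)$ random vertices. If no run fails, average the scores computed from the sets $Y(v)$, using $0$ if a set is too small. If $|F|\ge\epsilon n/(8K3^\delta)$, then a violation is found with probability at least $2/3$. Otherwise, Lemma 5 shows that the explorer yields the correct score for all but $\epsilon n/2$ vertices, and Hoeffding's inequality completes the proof. ∎

### Analysis of Approximate Indices: Proof of Claim 8

Here we can afford to visit all levels from $\ell:=-\lceil\log(\gamma+1)\rceil$ to $L$. The explorer first queries the center $q$ of every cell of these levels that contains $v$. It fails if some $(q,v)$ is a violation.

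It then puts the level-$L$ cells that meet the bounding ball into a queue. At most $t$ times, it removes a cell closest to $v$ from the queue. Let $q$ be its center and $h$ its level. The explorer adds $A(q)$ to $Y(v)$. If $h>\ell$ and $|q-A(q)|\le\gamma2^{h-1}$, it inserts the $2^\delta$ subcells of level $h-1$.

Call a cell of level $h\in[\ell,L]$ *active* if it is within distance $\gamma2^h$ of a vertex. All inserted cells are active. Let $w(v)$ be the number of active cells that meet $B_v$. By Lemma 6, level $h$ has at most $(9\gamma)^\delta n$ active cells, and each is counted by at most $2^{O(\delta)}k$ vertices with $r_v\ge2^h$. Every other vertex counts at most $9^\delta$ cells of level $h$. Therefore
$$\sum_vw(v)\le(2\gamma)^{O(\delta)}kn\log\Delta.$$
Call $v$ heavy if $w(v)\ge t$. For a suitable $t=(2\gamma)^{O(\delta)}(k/\eta)\log\Delta$, at most $\eta n$ vertices are heavy.

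Let $u\in\operatorname{knn}(v)$, and suppose that the explorer fails on neither $u$ nor $v$. If a cell of level $h\in[\ell,L]$ with center $q$ contains $u$, then $|q-A(q)|\le\gamma|q-u|\le\gamma2^{h-1}$. For $h>\ell$, removing this cell therefore inserts a smaller cell that contains $u$. For $h=\ell$, we have $|A(q)-u|\le(\gamma+1)2^{\ell-1}<1$, so $A(q)=u$. Thus, until $u$ is found, the queue holds a cell that contains $u$, and every removed cell meets $B_v$. If $w(v)<t$, this cannot last for $t$ steps. ∎

### Analysis of Exact Indices: Proof of Claim 9

To skip levels, we use that an exact index reveals the size of a cluster, up to a constant factor, from arbitrarily far away.

Let $x$ be a vertex. The operation $\mathrm{Probe}(x,h)$ queries the center $q$ of every level-$h$ cell within distance $3\cdot2^h$ of $x$. It fails if $|q-A(q)|>|q-x|$ for some such $q$, and *passes* otherwise. In either case, let $R(x,h)$ be the maximum of $|x-A(q)|$ over these centers. Each center satisfies $|q-x|\le3.5\cdot2^h$, so
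$$R(x,h)\le7\cdot2^h\quad\text{if }\mathrm{Probe}(x,h)\text{ passes.}\tag{1}$$

**Lemma 11.** *Let $x\ne y$ be vertices with $|x-y|\le2^h$. If $\mathrm{Probe}(x,h)$ passes, then $R(y,h)\ge|x-y|/2$.*

*Proof.* Let $D:=|x-y|$ and $e:=(x-y)/D$. Let $q$ be the center of a level-$h$ cell that contains $y+3\cdot2^he$. Both $\mathrm{Probe}(x,h)$ and $\mathrm{Probe}(y,h)$ query $q$. Since $\langle q-y,e\rangle\ge2.5\cdot2^h$,
$$|q-y|-|q-x|=\frac{2D\langle q-y,e\rangle-D^2}{|q-y|+|q-x|}\ge\frac{4D\cdot2^h}{7\cdot2^h}\ge\frac D2.$$
Hence $|y-A(q)|\ge|q-y|-|q-A(q)|\ge|q-y|-|q-x|\ge D/2$. ∎

Fix a balanced binary search tree $\mathcal T$ whose nodes are the levels $H:=\{-10,\dots,L+5\}$. Let $S(h)$ be the set of nodes on the path from the root to $h$, so $|S(h)|=O(\log\log\Delta)$. The lowest common ancestor shows that
$$S(g)\cap S(h)\text{ contains a level }j\text{ with }\min\{g,h\}\le j\le\max\{g,h\}.\tag{2}$$
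The operation $\mathrm{Scan}(x,h)$ runs $\mathrm{Probe}(x,g)$ for all $g\in S(h)$.

The explorer has two phases. It first climbs from $v$ through the scales at which it sees other vertices. It then descends from these scales by best-first search. Each cell in the search carries a nearby vertex, its *anchor*. The explorer fails as soon as a probe fails.

> **Algorithm 2: Explorer for exact indices, with input $v$ and parameter $t$**
>
> *Climb.* Set $\theta\leftarrow1/4$ and $\Theta(v)\leftarrow\emptyset$. Repeat for at most $t$ rounds:
>
> 1. Walk down $\mathcal T$ from the root. At node $g$, run $\mathrm{Probe}(v,g)$, and call $g$ *positive* if $R(v,g)\ge2\theta$. Move to the child with the lower levels if $g$ is positive, and to the other child otherwise. Stop when that child does not exist.
> 2. If no node was positive, end the climb. Otherwise, set $\theta\leftarrow R(v,g)$ for the smallest positive $g$, and add $\theta$ to $\Theta(v)$.
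> 3. Run $\mathrm{Scan}(v,g)$ for every integer $g$ with $|g-\log\theta|\le5$.
>
> *Descent.* Keep a queue of pairs $(C,x)$ of a cell and an anchor, with key $\max\{\operatorname{dist}(v,C),\,2^{-13}\operatorname{diam}(C)\}$. Inserting a cell that was inserted before has no effect.
>
> 4. For each $\theta\in\Theta(v)$ and $h=\lceil\log4\theta\rceil$, insert $(C,v)$ for all level-$h$ cells $C$ with $\operatorname{dist}(v,C)\le2^h$.
> 5. Repeat $t$ times, or until the queue is empty:
>    - (a) Remove a pair $(C,x)$ of minimum key, and let $h$ be the level of $C$. Run $\mathrm{Scan}(x,h+1)$, and set $r\leftarrow\max\{R(x,g):g\in S(h+1),\ g\le h+6\}$. If $r=0$, skip (b) and (c).
>    - (b) Set $h'\leftarrow\min\{h-1,\lceil\log2r\rceil\}$. Insert $(C',x)$ for all level-$h'$ cells $C'\subseteq C$ with $\operatorname{dist}(x,C')\le2^{h'}$.
>    - (c) If $h'=h-1$, query the center $q$ of every other level-$h'$ cell $C'\subseteq C$. Insert $(C',A(q))$ if $\operatorname{dist}(A(q),C')\le2^{h'}$.
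> 6. Return the set $Y(v)$ of the anchors of all inserted cells.

We first show that no index can make the descent visit cells outside a small family. We now call a level-$h$ cell $C$ *active* if there are vertices $x,y$ with
$$\operatorname{dist}(x,C)\le2^{h+2}\qquad\text{and}\qquad2^{h-3}\le|x-y|\le2^{h+10}.$$

**Lemma 12.** *Every inserted cell is active, and there are at most $2^{O(\delta)}n$ active cells.*

*Proof.* In step 4, $\theta$ is the distance from $v$ to another vertex, and $2^{h-3}<\theta\le2^{h-2}$. So the cells inserted there are active.

Every inserted cell of level $h$ is within distance $2^h$ of its anchor. In step 5, this gives $\operatorname{dist}(x,C')\le2^{h'+2}$ in both (b) and (c). The number $r$ is the distance from $x$ to another vertex, and $h'\le\lceil\log2r\rceil$ gives $r>2^{h'-2}$. If $h'=\lceil\log2r\rceil$, then $r\le2^{h'-1}$. If $h'=h-1$, then (1) gives $r\le7\cdot2^{h+6}<2^{h'+10}$. So $C'$ is active.

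To count active cells, put $P_j:=V$ for $j\le0$. For $j\ge1$, let $P_j$ be a maximal subset of $P_{j-1}$ with pairwise distances at least $2^j$. Every vertex has distance less than $2^{j+1}$ from $P_j$. Given an active cell $C$ of level $h$ with its vertices $x,y$, choose $x',y'\in P_{h-5}$ at distance less than $2^{h-4}$ from $x$ and $y$, respectively. Then $0<|x'-y'|<2^{h+11}$. So one of them, say $p$, lies in $P_{h-5}\setminus P_{h+11}$, and $\operatorname{dist}(p,C)<2^{h+11}$. Charge $C$ to $p$. A vertex is charged on at most $16$ levels, and by Lemma 6(a) at most $2^{O(\delta)}$ times on each. ∎

Active cells have level at least $-10$, inserted cells have level at most $L+2$, and $\Theta(v)\subseteq[1,\Delta]$. So all scans are at levels in $H$. Algorithm 2 makes $O(t)$ walks and scans, and hence $2^{O(\delta)}t\log\log\Delta$ queries.

Let $w(v)$ be the number of active cells whose key with respect to $v$ is at most $r_v$. Lemmas 12 and 6(b) give $\sum_vw(v)\le2^{O(\delta)}kn$. Call $v$ heavy if $w(v)\ge t$. For a suitable $t=2^{O(\delta)}k/\eta$, at most $\eta n$ vertices are heavy.

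From now on, fix $v$ with $w(v)<t$ and $u\in\operatorname{knn}(v)$, and suppose that Algorithm 2 fails on neither of them. We have to prove that $u\in Y(v)$.

Let $y\in\{u,v\}$ and $1\le D\le2^{14}r_v$. If $\theta\in\Theta(y)$ is at most $D/4$, then a cell of level $\lfloor\log\theta\rfloor$ that contains $y$ is counted by $w(v)$. These levels are distinct, because $\theta$ at least doubles in each round. So fewer than $t$ values in $\Theta(y)$ are at most $D/4$. Consequently, the climb of $y$ has a round that starts with $\theta\le D/4$ and either finds no positive node or produces a value above $D/4$. We call it the *critical round for $D$*.

The next lemma says that a scan by a nearby vertex keeps the climb from overshooting.

**Lemma 13.** *Let $y\in\{u,v\}$, let $x\ne y$ be a vertex, and let $h\in H$. Suppose that $D:=|x-y|\le\min\{2^h,2^{14}r_v\}$ and that all probes of $\mathrm{Scan}(x,h)$ pass. Then $\Theta(y)$ contains a value $\theta$ with $D/4<\theta\le7\cdot2^h$.*

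*Proof.* Consider the walk of $y$ in the critical round for $D$. By Lemma 11, every visited node $g\in S(h)$ with $g\ge h$ is positive. If no visited node $g\le h$ were positive, then the walk would follow the path to $h$, and $h$ would be positive, a contradiction. So the smallest positive node is at most $h$. The new value is at most $7\cdot2^h$ by (1), and it exceeds $D/4$ because the round is critical. ∎

**Lemma 14.** *On input $v$, step 4 inserts a cell that contains $u$ and has diameter at most $2^{13}r_v$.*

*Proof.* Let $D:=|u-v|\le r_v$ and $h:=\lceil\log D\rceil$. Compare the walks of $u$ and $v$ in their critical rounds for $D$. If both visit a node $g\ge h$, then both probes pass, so $g$ is positive for both by Lemma 11. Suppose that neither walk visits a positive node $g\le h$. Then, by induction, both follow the path to $h$, and $h$ is positive for both, a contradiction. By (1), one of the two climbs therefore produces a value $\theta\in(D/4,14D)$.

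If it is the climb of $u$, then step 3 runs $\mathrm{Scan}(u,g)$ for $g=\lceil\log4\theta\rceil$, and $D<2^g<112D$. Lemma 13 with $x=u$ and $y=v$ then applies. In both cases, $\Theta(v)$ contains a value in $(D/4,784D)$. The corresponding level $h_0$ in step 4 satisfies $D<2^{h_0}<8\cdot784D<2^{13}r_v$. So the level-$h_0$ cells that contain $u$ are inserted. ∎

**Lemma 15.** *On input $v$, suppose that step 5 removes $(C,x)$, where $u\in C$, $x\ne u$ and $\operatorname{diam}(C)\le2^{13}r_v$. By the end of this iteration, a cell of lower level that contains $u$ has been inserted.*

*Proof.* Let $h$ be the level of $C$ and $D:=|x-u|$. Then $D\le2^{h+1}\le2^{14}r_v$. All probes of $\mathrm{Scan}(x,h+1)$ pass, so Lemma 13 gives a value $\theta\in\Theta(u)$ with
$$D/4<\theta\le14\cdot2^h.\tag{3}$$
The climb of $u$ runs $\mathrm{Scan}(u,g)$ for $g=\lceil\log4\theta\rceil$, where $2^g>D$ and $g\le h+6$. By (2), there is a level $j\in S(g)\cap S(h+1)$ with $2^j\ge D$ and $j\le h+6$. Since $\mathrm{Probe}(u,j)$ passes, Lemma 11 gives $r\ge R(x,j)\ge D/2>0$.

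Let $C'\subseteq C$ be a level-$h'$ cell that contains $u$. If $\operatorname{dist}(x,C')\le2^{h'}$, then (b) inserts it. Otherwise, $2^{h'}<D\le2r$, which forces $h'=h-1$. Now (3) gives $2^{h'-2}<\theta\le28\cdot2^{h'}$, so step 3 of the climb of $u$ runs $\mathrm{Probe}(u,h')$. This probe passes and queries the center $q$ of $C'$. Hence $|q-A(q)|\le|q-u|\le2^{h'-1}$, and (c) inserts $C'$. ∎

Suppose that $u\notin Y(v)$. At the start of any iteration of step 5, consider a cell of lowest level among the inserted cells that contain $u$. By Lemma 14, it exists and has key at most $r_v$. By Lemma 15, it is still in the queue. So step 5 removes $t$ distinct cells, all active and all of key at most $r_v$. This contradicts $w(v)<t$ and proves Claim 9. ∎

## 4 Lower Bound

For each of the first two bounds of Theorem 2, we construct a distribution $\mathcal D_1$ of inputs that must be accepted and a distribution $\mathcal D_2$ of inputs that must be rejected. Throughout, the bound to be proved is assumed to exceed a sufficiently large constant. The points are integers on a line. The constructions extend to higher dimensions by projecting each query onto the line, which preserves $\gamma$-approximation.

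Let $k':=k+1$. We grant the tester a stronger index, which returns a *list* of $k'$ vertices sorted by distance, with ties broken to the left. In $\mathcal D_1$, the $i$-th entry is at most $\gamma$ times as far as the $i$-th nearest vertex, for every $i$. In both distributions, $N(v)$ is the list returned at $v$ with $v$ removed. So the bounds hold even if the graph is the output of the index.

An input consists of $\nu:=\lfloor n/b\rfloor-1$ independent *blocks* of $b\ge k'$ points each. The remaining points are *fillers*. They are fixed consecutive integers to the right of the blocks, separated from them by the total length of the layout. The vertex labels are a uniformly random permutation.

We first remove the labels from the problem. A tester with $Q$ queries can be simulated by an algorithm that receives $Q$ independent uniform data points, called *samples*, and then asks at most $Q$ list queries, which are answered by coordinates. The simulator maintains a matching between labels and points. It matches a new label named by the tester to the next sample, and a new point in an answer to a random unused label. This is faithful unless a sample is already matched when its turn comes, which has probability at most $Q^2k'/n$.

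It therefore suffices to bound the *advantage* of a deterministic algorithm of this kind, that is, the difference between its acceptance probabilities on $\mathcal D_1$ and $\mathcal D_2$. A tester yields advantage at least
$$1/3-2Q^2k'/n.\tag{4}$$

For exact indices, we hide a tight group of points inside a much looser group. To discover this, the tight group has to query at the scale of the loose one. Nested guards ensure that each query reveals only a constant expected number of bits of that scale.

Let $m\ge100$, $M:=m^2$ and $T:=3^{m+1}$. A *$j$-interval* is a half-open interval of length $k'(5M)^j$ with integer endpoints. For $j\ge1$, its middle fifth splits into $M$ many $(j-1)$-intervals, its *slots*. A *spine* of a $j$-interval $I_j$ is a random sequence $I_j\supset I_{j-1}\supset\dots\supset I_0$ in which each interval is a uniform slot of the previous one. The $k'$ integers in $I_0$ form the *tight group* of the spine.

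**Definition 16 (guarded gadget).** Draw a spine $I_T\supset\dots\supset I_0$ of a given $T$-interval, and call its tight group the *decoy*. Independently, let $J_0:=\{1,\dots,T\}$, and for $i<m$ let a fair coin choose $J_{i+1}$ as the lowest or the middle third of $J_i$. Put $g_i:=\max J_i$ and $s:=g_m$, so that $J_m=\{s-2,s-1,s\}$. For $0\le i\le m$, the first $k'$ and the last $k'$ integers of $I_{g_i}$ form two groups of *guards*. The gadget consists of the decoy and the guards.

The interval $I_s$ is the *core*, and its $M-1$ slots other than $I_{s-1}$ are *free*. The gadget can be filled in two ways.

- *Tightly:* each free slot receives the tight group of an independent spine of that slot.
- *Loosely:* each free slot receives a *loose group*, consisting of the $\lceil k'/2\rceil$ integers just left of its middle fifth and the $\lfloor k'/2\rfloor$ integers just right of it.

The *window* of a tight group, including the decoy, is the $(s-2)$-interval of its spine.

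**Lemma 17.** *For $\Delta\ge n^2$, a two-sided error $(1/6,1)$-tester requires $\Omega(\min\{\log\log\Delta,(n/k)^{1/4}\})$ queries.*

*Proof.* A block consists of two independent gadgets. All gadgets occupy fixed $T$-intervals, separated by gaps of the same length. In each block, a fair coin selects one gadget, which is filled loosely.

- In $\mathcal D_1$, the other gadget is filled tightly, and the index is exact.
- In $\mathcal D_2$, the selected gadget is also filled tightly, and we call these tight groups *hidden*. Inside the window of a hidden group, the index returns that group. Elsewhere, it returns the exact list for the point set without the hidden groups.

A block has $b=k'(2M+4m+4)$ points. Choose $m$ maximal such that $4k'm^4\le n$ and $(5M)^T\le\sqrt\Delta$. Then $m=\Theta(\min\{\log\log\Delta,(n/k)^{1/4}\})$ and $\nu\ge m^2$. The input fits into an interval of length $n(5M)^T\le\Delta$.

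The following facts hold in both distributions.

1. The list at a point of a block is its own group. For a loose group in a slot of length $\lambda\ge k'(5M)^2$, this holds because its diameter is at most $\lambda/5+k'$, whereas all points outside the slot are at distance at least $2\lambda/5-k'$. The other groups are $k'$ consecutive integers at distance more than $k'$ from all other points.
2. A query in a window returns the tight group of that window. That group is within distance $\lambda/(5M)$, and points in other slots are at distance at least $2\lambda/5$.
3. The answer to a query outside $I_{g_i}$ contains no point of $I_{g_i}$ other than the guards at its ends, since $k'$ of these guards are closer.

In $\mathcal D_2$, at least $n/3$ points are loose. Each has at least $\lfloor k'/2\rfloor\ge k/2$ edges that pass over a hidden group, and no $k$-NN graph contains such an edge. So the graph is $1/6$-far.

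Let $Q\le m/100$. The probability that some sample is a guard or decoy point is at most $3Q/m$. The probability that two samples lie in the same block is at most $Q^2/\nu$. Exclude these events, and condition on the block and the kind (loose, tight or filler) of each sample. These data have the same law in both distributions.

Call a gadget *open* if it contains a loose sample, and *closed* otherwise. The *known spine* of a closed gadget leads from its $T$-interval to its sample, if it has one, and to its decoy otherwise. In both cases it is uniformly distributed and independent of $J_1,\dots,J_m$. In the first case, this is because a uniform free slot is a uniform slot once we average over the decoy. A query *breaches* a closed gadget if it lies in the core but outside the window of the known spine.

Couple the two distributions so that they have the same sets $J_i$, guards, decoys and samples. In a block with a loose sample, the same gadget is filled loosely. In a block with a tight sample, the same gadget is filled tightly, with the same groups. The hidden groups of the open gadgets in $\mathcal D_2$ are drawn with fresh randomness.

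Consider the run on $\mathcal D_1$. By facts 2 and 3, the run on $\mathcal D_2$ is identical unless a query breaches a closed gadget or lies in the window of a hidden group of an open gadget. Each such window is uniform among $M$ positions in its slot, independently of the run. So the second event has probability at most $Q/M$.

To bound the probability of a breach, condition further on the samples, the open gadgets and the known spines. The coins that define the sets $J_i$ of the closed gadgets remain fair and independent, and we expose them only when needed. By fact 3, a query outside the $T$-intervals of the closed gadgets is answered without exposing any coin.

Now let $q$ lie in the $T$-interval of a closed gadget with known spine $I_T\supset\dots\supset I_0$. Let $j$ be minimal with $q\in I_j$, and let $J_i$ be the last exposed set of this gadget. While $j\in J_i$ and $i<m$, expose the next coin and increase $i$. If $i$ reaches $m$, stop the whole process. Otherwise, one of two cases occurs.

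- If $j>g_i$, then $q\notin I_{g_i}$. By fact 3, the answer is determined by the fillers and the guards exposed so far.
- If $j<\min J_i$, then $j<s-2$. By fact 2, the answer is the tight group of the known spine.

In neither case is there a breach, and the answer depends on no unexposed coin. So a breach requires at least $m$ exposures. The two candidates for $J_{i+1}$ are disjoint, so each exposure ends the loop with probability at least $1/2$. The expected total number of exposures is therefore at most $2Q$. By Markov's inequality, a breach has probability at most $2Q/m$.

Altogether, the advantage is at most $5Q/m+Q/M+Q^2/\nu<1/10$, which is less than (4). ∎

An approximate index need not reveal the shape of a distant cluster. The tester then has to try the scales one at a time.

**Lemma 18.** *For fixed $\gamma>1$ and $\Delta\ge n^2$, a two-sided error $(1/16,\gamma)$-tester requires $\Omega(\min\{\log\Delta,\sqrt{n/k}\})$ queries.*

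*Proof.* Fix an integer $\beta\ge4$ with $(\beta+1)/(\beta-2)\le\gamma$. Let $m=\Theta(\log\Delta)$ be maximal with $3\beta^{4m+1}\le\sqrt\Delta$. Each block has an integer origin $o$, and consecutive origins are $2k'\beta^{4m+1}$ apart. For each block, draw $a\in\{1,\dots,m\}$, $a'\in\{m+1,\dots,2m\}$ and a sign $\sigma$ independently and uniformly. Put $\tau:=-\sigma$ in $\mathcal D_1$ and $\tau:=\sigma$ in $\mathcal D_2$. The block consists of three groups of consecutive integers:

- the *center*, with $k'$ points starting at $o$;
- the *satellite*, with $k'$ points starting at $o+\sigma k'\beta^{2a}$;
- the *observers*, with $\lceil k/2\rceil$ points starting at $o+\tau k'\beta^{2a'}$.

There are $\nu=\Theta(n/k)$ blocks, and the input has length at most $3n\beta^{4m+1}\le\Delta$.

The *zone* of the satellite is $\{q:k'\beta^{2a-1}\le|q-o|<k'\beta^{2a+1}\}$, and the zone of the observers is defined in the same way with $a'$. All possible zones, over all blocks and exponents, are pairwise disjoint. On a query $q$, the index ignores every satellite or observer group whose zone does not contain $q$. It returns the exact list for the remaining points.

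This index is $\gamma$-approximate. Let $p$ be an ignored point, say with exponent $a$ and origin $o$, and put $d:=|q-o|$. All points of the center at $o$ are within distance $d+k'$ of $q$. If $d<k'\beta^{2a-1}$, then $|q-p|\ge k'\beta^{2a}-k'-d\ge d+k'$. If $d\ge k'\beta^{2a+1}$, then $|q-p|\ge(1-2/\beta)d$ and $d+k'\le(1+1/\beta)d$. In both cases, every returned point is within distance $\gamma|q-p|$ of $q$. So the $i$-th entry is exact if none of the $i$ nearest points is ignored, and it is within a factor $\gamma$ otherwise.

The lists at center, satellite and filler points are exact. The list at an observer consists of its own group and the nearest $k'-\lceil k/2\rceil>k/2$ points of its center. In $\mathcal D_1$, this is exact because the satellite lies behind the center, so the graph is a $k$-NN graph. In $\mathcal D_2$, the edges to the center pass over the $k'$ points of the satellite. Observers make up at least $1/7$ of each block, and hence at least $1/8$ of all points. So the graph is $1/16$-far.

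Except with probability $Q^2/\nu$, no two samples lie in the same block. Conditioned on this, the samples have the same law in both distributions, because no sample reveals both signs. Consider the *reference run*, in which the index always ignores all unsampled satellite and observer groups. It is determined by the samples, and given the samples, the exponent of each unsampled group is uniform on $m$ values. So each query of the reference run lies in the zone of an unsampled group with probability at most $1/m$. If this never happens, then the true run equals the reference run.

The advantage is thus at most $Q^2/\nu+2Q/m$. By (4), $Q=\Omega(\min\{m,\sqrt{n/k}\})$. ∎

Finally, the index does not help to find a few points that are missing from many neighborhoods. The following adaptation of the dimension argument in [8] completes the proof of Theorem 2.

**Lemma 19.** *For $\Delta\ge n^2$, a two-sided error $(1/8,\gamma)$-tester requires $\Omega(\min\{2^{c\delta},n/k\})$ queries, for a universal constant $c>0$.*

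*Proof.* The standard greedy packing of spherical caps gives $2^{\Omega(\delta)}$ unit vectors with pairwise distances at least $1.1$. Take $z\ge3$ of them, as many as possible subject to $z\le n/(2k)$. A *star* with origin $o$ has, for each of these vectors $e$, a cluster of $\lceil k/2\rceil$ points within distance $k$ of $o+100ke$. Put between $n/4$ and $n/2$ points into stars whose origins are $1000k$ apart on a line. Put the remaining points further along the line with unit spacing, starting $1000k$ after the last origin. The spread is $O(n)$. Let $G$ be a $k$-NN graph of these points and $A$ an exact index.

Now choose $k$ points per star uniformly without replacement from the points outside the stars, and move them to within distance $k$ of the origin of that star. Leave $G$ and $A$ unchanged as functions with values in the labels. Each star point has at least $k/2$ edges to other clusters of its star. These have length at least $108k$, while $k$ moved points are within distance $102k$. So the graph is now $1/8$-far.

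Only a coordinate query to a moved vertex distinguishes the two inputs, and each vertex is moved with probability at most $2/z$. A union bound along the run on the first input shows that $z/6$ queries are necessary. ∎

## 5 Conclusion

We have shown that an untrusted index makes its own $k$-NN graph much easier to test. For fixed $k,\epsilon,\delta$ and $n^2\le\Delta\le n^{O(1)}$, the query complexity is $\Theta(\sqrt n)$ with the graph alone, $\Theta(\log n)$ with an index that is supposed to be approximate, and $\Theta(\log\log n)$ with one that is supposed to be exact.

We have not determined the optimal dependence on $k$ and $\epsilon$, nor the complexity for exact indices when $\log\log\Delta$ is much larger than $(n/k)^{1/4}$. The factor $2^{O(\delta)}$ in our analysis is large, and we have not evaluated the tester experimentally. For applications, the main open question is whether $\delta$ can be replaced by the doubling dimension of the data. This would require two nearby vertices to agree on query points without a grid in the ambient space.
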